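# Averaged Random Reshuffling Beats SGD After One Epoch, and Its Exponent Stops Improving After Three

Claude

*Autonomous unpublished manuscript*

## Abstract

Safran and Shamir proved that on strongly convex quadratics, the last iterate of constant-step shuffled SGD is no better than with-replacement SGD until the number of epochs $k$ exceeds the condition number $\kappa$. They conjectured that variable step sizes and iterate averaging do not change this. We refute the conjecture and determine how much these two tools can gain. For $n$ components and any fixed $k$, optimally tuned random reshuffling improves on the with-replacement error by a factor of $(\kappa/n)^{\gamma}$, up to logarithms. The exponent is $\gamma=2/3$ for one epoch, $3/4$ for two, and $4/5$ for three *or more*. The lower bound holds on a single diagonal quadratic, for all non-negative step sizes and all affine combinations of all iterates. The matching upper bounds cover non-commuting quadratics, and cannot be attained with non-increasing steps. Finally, single shuffling reaches exponent $1$ in two epochs, so reshuffling is polynomially worse than keeping the permutation.

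## 1 Introduction

Let
$$F(\mathbf x)=\frac1n\sum_{i=1}^n f_i(\mathbf x)$$
be a $\lambda$-strongly convex average of convex, $L$-smooth quadratics, whose gradients at the minimizer have norm at most $G$. Write $\kappa=L/\lambda$. After $nk$ steps, stochastic gradient descent (SGD) with independently sampled indices has error of order $G^2/(\lambda nk)$. Implementations usually make $k$ passes through the data instead, using either a fresh random order in each pass (*random reshuffling*) or one random order throughout (*single shuffling*).

Shuffling is known to win when $k$ is large. However, Safran and Shamir [2021] showed that in the worst case it gains nothing until $k\gtrsim\kappa$, by which time gradient descent is already effective. Their bounds concern a constant step size and the last iterate. They conjectured that neither a variable step size nor an averaging scheme gives better bounds, and asked when shuffling can help for moderate $k$.

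We study this question for a fixed number of epochs. The step size may change at every step, and the output may combine all iterates, including those inside an epoch. The best worst-case error then has the form
$$\frac{G^2}{\lambda n}\left(\frac{\kappa}{n}\right)^{\gamma},$$
with $\gamma$ given in Table 1.

**Table 1.** The exponent $\gamma$ (larger is better), ignoring logarithms and factors depending only on $k$. All rows but the second allow arbitrary averaging. Every entry except "$\ge1$" has matching upper and lower bounds.

| Sampling | Step sizes | $k=1$ | $k=2$ | $k\ge3$ |
|---|---|---|---|---|
| With replacement | arbitrary | 0 | 0 | 0 |
| Shuffling, last iterate [Safran and Shamir, 2021] | constant | 0 | 0 | 0 |
| Random reshuffling | constant | 1/2 | 1/2 | 1/2 |
| Random reshuffling | non-increasing | 1/2 | 2/3 | 2/3 |
| **Random reshuffling** | **arbitrary** | **2/3** | **3/4** | **4/5** |
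| Single shuffling | constant | 1/2 | $\ge1$ | $\ge1$ |

Our contributions are the following:

- We prove the lower bounds in the three random reshuffling rows (Thm. 1). For constant $\kappa$, no tuning improves on $n^{-5/3}$ in one epoch, $n^{-7/4}$ in two, or $n^{-9/5}$ in any fixed number of epochs. The steps may be arbitrarily large and the weights may be negative.
- We match these bounds up to a factor of $\log^2(nd)$ in dimension $d$, without assuming that the Hessians commute (Thm. 2). Shuffling therefore beats with-replacement sampling once the number of *components* exceeds $\kappa$ by a polylogarithmic factor.
- We show that two epochs of single shuffling, with a constant step and a plain average over the second epoch, give error $\tilde O(\kappa G^2/(\lambda n^2))$ (Thm. 3). This is below our lower bound for random reshuffling by a factor of $(\kappa/n)^{1/5}$, up to logarithms.

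### Related Work

For quadratics, the constant-step, last-iterate rate of random reshuffling is $1/(nk)^2+1/(nk^3)$ [Safran and Shamir, 2020; Rajput et al., 2020]. Ahn et al. [2020] and Li [2026] obtain this rate for every $k$ using decreasing steps. For fixed $k$ it is of order $1/n$. Inner iterates are averaged by Shamir [2016] and Liu [2026], but their bounds do not go below the with-replacement rate in our regime. Gürbüzbalaban et al. [2021] study averaging as $k\to\infty$. Kim et al. [2025] show that a specially chosen, problem-dependent order can beat SGD in few epochs.

The closest lower bound is due to Cha et al. [2023]. For random reshuffling, it covers non-negative averages of end-of-epoch iterates, with a constant step of size $O(1/(nL))$, on a non-quadratic function. All the strongly convex lower bounds tabulated in the survey of Emmanouilidis [2027] assume a constant step. Yun et al. [2021] asked whether single shuffling dominates reshuffling in the sense of a matrix inequality, which Peng [2026] disproved. Our comparison is between optimally tuned worst-case errors.

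Iterate averaging, and the summation by parts used in our upper bounds, go back to Ruppert [1988] and Polyak and Juditsky [1992]. In their i.i.d. setting, the averaged iterate has the same first-order expansion as the empirical risk minimizer, which already suggests an $o(1/n)$ error after one pass. Belomestny et al. [2026] prove lower bounds on the Gaussian approximation of that average. We are not aware of earlier work that determines the optimal optimization error over all schedules and weights.

## 2 Preliminaries

**Notation and terminology.** We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\mathbf x\|_A^2=\mathbf x^\top A\mathbf x$. A list of numbers is *balanced* if its entries lie in $\{-1,0,1\}$, sum to zero, and include at most one zero.

**Assumption 1.** We have $n\ge2$ and $f_i(\mathbf x)=\frac12\mathbf x^\top A_i\mathbf x-\mathbf b_i^\top\mathbf x$ on $\mathbb R^d$, where $0\preceq A_i\preceq LI$ and $A=\frac1n\sum_iA_i\succeq\lambda I$. The minimizer $\mathbf x^*$ and the initial point $\mathbf x_0$ satisfy $\|\nabla f_i(\mathbf x^*)\|\le G$ for all $i$, and $\|\nabla F(\mathbf x_0)\|\le G$.

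**SGD.** Let $T=nk$. A *plan* consists of step sizes $\eta_1,\dots,\eta_T\ge0$ and real weights $w_0,\dots,w_T$ that sum to $1$. The algorithm computes
$$\mathbf x_t=\mathbf x_{t-1}-\eta_t\nabla f_{i_t}(\mathbf x_{t-1}),\qquad \hat{\mathbf x}=\sum_{t=0}^Tw_t\mathbf x_t .$$
Epoch $j$ is the set of times $E_j=\{(j-1)n+1,\dots,jn\}$. In each epoch, the indices $i_t$ form a uniformly random permutation. These permutations are independent under random reshuffling and identical under single shuffling. The plan may depend on the problem, but not on the permutations.

Rescaling $\mathbf x$ by $\lambda/G$ and $F$ by $\lambda/G^2$ reduces every statement to the case $\lambda=G=1$, $L=\kappa$. We use this normalization in all constructions and proofs.

## 3 Lower Bounds

**Theorem 1 (Random Reshuffling Lower Bound).** For every $k\ge1$ there are $c_k,C_k>0$ with the following property. Whenever $\kappa\ge4$ and $n\ge C_k\kappa$, there is a problem on $\mathbb R^{k+4}$ satisfying Assumption 1, with diagonal $A_i$, on which random reshuffling with any plan has
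$$\mathbb E[F(\hat{\mathbf x})]-F(\mathbf x^*)\ \ge\ c_k\,\frac{G^2}{\lambda n}\left(\frac\kappa n\right)^{\gamma},\qquad \gamma=\min\left\{\frac{k+1}{k+2},\frac45\right\}.$$
If the steps are non-increasing, this holds with $\gamma=1/2$ for $k=1$ and $\gamma=2/3$ for $k\ge2$. If they are constant, it holds with $\gamma=1/2$.

The problem is as follows. Let $\mathcal A$ consist of $k+3$ equally spaced points from $1$ to $2$. Put $m=\lceil n/\kappa\rceil\le n/2$ and $\delta=1/(2\sqrt{k+4})$. The variables are $(y_a)_{a\in\mathcal A}$ and $v$, and
$$f_i(\mathbf y,v)=\sum_{a\in\mathcal A}\left(\frac a2y_a^2-\delta b_iy_a\right)+\begin{cases}\frac{n}{2m}v^2&i\le m,\\[2pt]-\delta b_i'v&i>m,\end{cases}\tag{1}$$
where $(b_i)_{i\le n}$ and $(b_i')_{i>m}$ are balanced. We start from $y_a=\delta$ and $v=0$. Then $F=\sum_a\frac a2y_a^2+\frac12v^2$, and Assumption 1 holds. Putting curvature in only some of the components is an idea taken from Safran and Shamir [2020, 2021].

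The proof, in Appendix A.1, derives two conflicting requirements on the step sizes. The noise in $y_a$ cancels only if all steps of an epoch have nearly equal influence on the output. Requiring this for every $a\in\mathcal A$ forces an influential epoch in which most steps are large. The main difficulty here is that epochs with tiny steps and huge weights can emulate full gradient computations. We show that such epochs act as low-degree rational functions of $a$, and remove them with a divided difference. In the other direction, large steps make $v$ sensitive to where the curved components fall in the permutation, and no choice of weights removes this sensitivity.

**Remark 1 (With-Replacement Sampling).** No plan gives a similar gain with independent indices. In the notation of Appendix A.1, summing Eq. (2) gives $p_0(1)+\sum_t\eta_tp_t(1)=1$. With replacement, $\mathbb E[\hat y_1^2]\ge\frac{\delta^2}2\big(p_0(1)^2+\sum_t\eta_t^2p_t(1)^2\big)$, which is at least $\delta^2/(2T+2)$ by Cauchy–Schwarz.

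**Remark 2 (The Roles of $\lambda_{\max}$ and $L$).** Let $\lambda_{\max}=\|A\|$. For commuting Hessians in fixed dimension, the tight bounds of Safran and Shamir [2021] depend on $\lambda_{\max}$ and not on $L$. With an optimal plan, the roles are reversed. The problem in Eq. (1) has $\lambda_{\max}=2\lambda$, yet up to logarithms it is as hard as any problem with $\lambda_{\max}=L$.

## 4 Matching Upper Bounds

Let $\Gamma=\log(nd)$. In this section, $C$ is a sufficiently large universal constant.

**Theorem 2 (Random Reshuffling Upper Bound).** Suppose that $n\ge C\kappa\Gamma^5$. For each $k$ and each of the three classes of step sizes in Thm. 1, there is a plan in that class with non-negative weights, depending only on $n,k,d,\lambda,L$, such that under Assumption 1,
$$\mathbb E[F(\hat{\mathbf x})]-F(\mathbf x^*)\ \le\ C\,\Gamma^2\,\frac{G^2}{\lambda n}\left(\frac\kappa n\right)^{\gamma},$$
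where $\gamma$ is the corresponding exponent in Thm. 1.

The plans have $\eta_t=1/h(t)$ for a piecewise affine function $h$. Given a slope $s$, put $H=2\kappa+sn$ and $H'=n/(400\Gamma)$.

- **Plan I** (one epoch). The step is constant, with $h=\sqrt{\kappa n}$.
- **Plan II** (one epoch, $s=(\kappa/n)^{1/3}$). Starting at $h(0)=2\kappa$, the slope is $s$ until time $n'=\lceil n/2\rceil$ and $-s$ afterwards.
- **Plan III** (two epochs, $s=(\kappa/n)^{1/4}$). The function $h$ goes from $2\kappa$ to $H$ in the first epoch and returns to $2\kappa$ in the second.
- **Plan IV** (three epochs, $s=(\kappa/n)^{1/5}$). The function $h$ goes from $2\kappa$ to $H$ in the first epoch, from $H'$ to $H'+sn$ in the second, and from $H$ to $2\kappa$ in the third. The epochs have weights $1$, $H/H'$ and $\omega=1+sn/H'$.
- **Plan V** (two epochs, $s=(\kappa/n)^{1/3}$). This is the first two epochs of Plan IV. Its steps are non-increasing.

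In Plans I–III every epoch has weight $1$. The iterate $\mathbf x_{t-1}$ receives the weight of the epoch containing $t$, except that it receives weight zero when $t\le B:=\lceil32h(0)\Gamma\rceil$. The weights are then normalized. Any further epochs repeat the last step size and have weight zero.

**Theorem 3 (Single Shuffling Upper Bound).** Suppose that Assumption 1 holds and $n\ge C\kappa\Gamma^5$. Single shuffling with the constant step $\eta=200\Gamma/(\lambda n)$ and the output $\hat{\mathbf x}=\frac1n\sum_{t=n}^{2n-1}\mathbf x_t$ satisfies
$$\mathbb E[F(\hat{\mathbf x})]-F(\mathbf x^*)\ \le\ C\,\Gamma^2\,\frac{G^2}{\lambda n}\cdot\frac\kappa n .$$

Both proofs are in Appendix A.2. Where $h$ is affine, the sum of the iterates telescopes, and the additive noise sums to zero over an epoch. The boundary terms are small if $h$ is small at the start and at the end, so the slope must change sign somewhere. Relative to the with-replacement error, this change costs $s^2$ inside an epoch, $s^3$ between two epochs, and about $s^4$ after an epoch of small steps. Fluctuations of the Hessians cost about $\kappa/(sn)$. Balancing the two costs gives the exponents $2/3$, $3/4$ and $4/5$. Under single shuffling the trajectory becomes nearly periodic, so the two boundary terms cancel each other.

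## 5 Discussion

On quadratics, the need for $\kappa$ epochs disappears once inner iterates are averaged. A different limit replaces it: for every fixed $k$, random reshuffling gains at most a factor of order $(\kappa/n)^{4/5}$, and three epochs suffice to reach this limit.

Several questions remain. Our constants depend on $k$, so we do not determine the optimal rate when $k$ grows with $n$. We prove no lower bound for single shuffling with $k\ge2$. Thm. 1 does not cover methods that adapt to the observed gradients or restart from an average. Finally, the upper bounds use the linearity of the gradients, and the optimal exponents for losses with Lipschitz Hessians may be smaller.

## Appendix A. Proofs

### A.1 Proof of Thm. 1

Here and in Appendices B.1 and B.2, the positive constants $c,C$ and those in $O(\cdot)$ depend only on $k$. Functions on $\mathcal A$ are treated as vectors in $\mathbb R^{k+3}$ and multiplied pointwise.

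Let $\xi_t=\frac nm\mathbf 1\{i_t\le m\}$ be the curvature of $v$ at step $t$. Define
$$p_t(a)=\sum_{t'=t}^Tw_{t'}\prod_{l=t+1}^{t'}(1-\eta_la),\qquad P_t=\sum_{t'=t}^Tw_{t'}\prod_{l=t+1}^{t'}(1-\eta_l\xi_l).$$
Put $\theta_t=n\eta_t$, $u_t=\theta_tp_t$ and $U_t=\theta_tP_t$. Then $p_T=w_T$, and
$$p_t-p_{t-1}=\frac anu_t-w_{t-1},\qquad P_t-P_{t-1}=\frac{\xi_t}nU_t-w_{t-1}.\tag{2}$$
Unrolling the updates gives
$$\hat y_a=\delta p_0(a)+\frac\delta n\sum_{t=1}^Tu_t(a)b_{i_t},\qquad \hat v=\frac\delta n\sum_{t:\,\xi_t=0}U_tb'_{i_t}.$$

If $(b_1,\dots,b_N)$ is balanced, $\pi$ is a uniform permutation, and $z_1,\dots,z_N$ have mean $\bar z$, then $\sum_tz_tb_{\pi(t)}$ has mean zero and variance
$$\frac{\sum_ib_i^2}{N-1}\sum_t(z_t-\bar z)^2\ \ge\ \sum_t(z_t-\bar z)^2 .$$
We apply this in each epoch, using the independence of the epochs. For $\hat v$, we first condition on the entire sequence $(\xi_t)$.

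Let $\bar u_j$ be the mean of $u_t$ over $E_j$, and put $e_t=u_t-\bar u_j$ for $t\in E_j$. Let $\tilde U_j$ be the mean of $U_t$ over $Z_j=\{t\in E_j:\xi_t=0\}$. Since $F(\mathbf x)\ge\frac12\|\mathbf x\|^2$, the inequality $\mathbb E[F(\hat{\mathbf x})]\le\delta^2\epsilon^2/(2n)$ implies
$$\|p_0\|\le\epsilon,\qquad\frac1n\sum_{t=1}^T\|e_t\|^2\le\epsilon^2,\tag{3}$$
$$\frac1n\,\mathbb E\sum_{t\in Z_j}(U_t-\tilde U_j)^2\le\epsilon^2\quad\text{for every }j.\tag{4}$$

**Proposition 1 (Steps Must Be Large).** Suppose that Eq. (3) holds, where $\epsilon^2\ge1/m$ and $\epsilon$ is sufficiently small in terms of $k$. Let $\gamma$ be as in Thm. 1. Then there are a constant $C\ge1$ and an epoch $j$ such that, with $\tau=C\epsilon^{2(1-\gamma)/\gamma}$:

1. $\theta_t\ge1/\tau$ for all but at most $n/60$ times $t\in E_j$;
2. $\bar u_j(1)\ne\bar u_j(2)$, and both have absolute value at least $c$.

**Proposition 2 (Steps Must Be Small).** Suppose that Eqs. (3) and (4) hold and $n\ge200$. If an epoch satisfies items 1 and 2 for some $\tau\in[1/m,1/200]$, then $\epsilon^2m\tau\ge c'$, where $c'>0$ depends only on $k$.

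Take $\epsilon^2=c_*m^{-\gamma}$ for a small constant $c_*$, and suppose that $\mathbb E[F(\hat{\mathbf x})]\le\delta^2\epsilon^2/(2n)$. Recall that $m\ge C_k$ and $1/2\le\gamma<1$. If $C_k$ is large enough, then $\epsilon$ is small and $1/m\le\epsilon^2\le\tau\le1/200$. Both propositions apply, and give
$$c'\le Cm\,\epsilon^{2/\gamma}=Cc_*^{1/\gamma}.$$
This is false for small $c_*$. Hence $\mathbb E[F(\hat{\mathbf x})]>\delta^2c_*m^{-\gamma}/(2n)$, and the theorem follows from $m\le2n/\kappa$. ∎

### A.2 Proofs of Thms. 2 and 3

Translate the problem so that $\mathbf x^*=0$. Then $\sum_i\mathbf b_i=0$, $\|\mathbf b_i\|\le1$, $\|\mathbf x_0\|\le1$ and $F(\mathbf x)=\frac12\|\mathbf x\|_A^2$. For a set $J$ of times within one epoch, $\mathbb E\|\sum_{t\in J}\mathbf b_{i_t}\|^2\le|J|$, because the cross terms have non-positive expectation. Constants are now universal.

**Lemma 1.** Suppose that $n\ge C\kappa\Gamma^5$, $T\le3n$, and $200\Gamma/n\le\eta_t\le1/(2\kappa)$ for all $t$. Under either shuffling scheme:

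(a) $\mathbb E\|\mathbf x_t\|^2\le\mathbb E\|\mathbf x_{t-1}\|^2-\frac{\eta_t}4\mathbb E\|\mathbf x_{t-1}\|_A^2+C\eta_t^2$.

(b) For every interval $J$ of times,
$$\mathbb E\Big\|\sum_{t\in J}(A_{i_t}-A)\mathbf x_{t-1}\Big\|_{A^{-1}}^2\le C\kappa\Gamma\Big(1+\sum_{t\in J}\mathbb E\|\mathbf x_{t-1}\|_A^2\Big).$$

(c) The ordered product $\Phi$ of the matrices $I-\eta_tA_{i_t}$ over any interval of at least $\lfloor n/4\rfloor$ times satisfies $\mathbb E\|\Phi\|^2\le2n^{-20}$.

The proof is in Appendix B.3. For $|\rho|\le1/8$, write $K_\rho=(A-\rho I)^{-1}$. Diagonalizing $A\succeq I$ shows that for $0\le s\le1/8$,
$$\|K_\rho\mathbf z\|_A\le2\|\mathbf z\|_{A^{-1}}\le2\|\mathbf z\|,\qquad\|(K_{-s}-K_s)\mathbf z\|_A\le4s\|\mathbf z\|.\tag{5}$$

**Lemma 2.** In the setting of Lemma 1, suppose that $1/\eta_t=h(t)$ for $t\in J=(t_0,t_1]$, where $h$ is affine with slope $\rho\in[-1/8,1/8]$. Put $V_t=h(t)\mathbb E\|\mathbf x_t\|^2$ for $t_0\le t\le t_1$. Then
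$$V_{t_1}\le C+V_{t_0}\exp\Big(-\frac1{16}\sum_{t\in J}\eta_t\Big),\tag{6}$$
$$\sum_{t\in J}\mathbf x_{t-1}=K_\rho\Big(h(t_0)\mathbf x_{t_0}-h(t_1)\mathbf x_{t_1}+\sum_{t\in J}\mathbf b_{i_t}\Big)+\mathbf z,\tag{7}$$
where $\mathbb E\|\mathbf z\|_A^2\le C\kappa\Gamma\,(1+V_{t_0}+\sum_{t\in J}\eta_t)$.

*Proof.* Multiplying Lemma 1(a) by $h(t)=h(t-1)+\rho$ and using $A\succeq I$ gives
$$V_t\le V_{t-1}-\tfrac18\mathbb E\|\mathbf x_{t-1}\|_A^2+C\eta_t.$$
Since $h(t-1)\le2h(t)$, we get $V_t\le(1-\eta_t/16)V_{t-1}+C\eta_t$, which proves Eq. (6). Summing the display gives $\sum_J\mathbb E\|\mathbf x_{t-1}\|_A^2\le C(V_{t_0}+\sum_J\eta_t)$.

The update rule can be rewritten as
$$(A-\rho I)\mathbf x_{t-1}=h(t-1)\mathbf x_{t-1}-h(t)\mathbf x_t+\mathbf b_{i_t}-(A_{i_t}-A)\mathbf x_{t-1}.$$
Sum this over $J$, apply $K_\rho$, and use Lemma 1(b) and Eq. (5). ∎

**Proof of Thm. 2.** The assumption on $n$ ensures that $s\le1/(1200\Gamma)$ and $H\le3sn\le H'$. It also ensures that $B\le n/4$, that $h\le2h(0)$ on $[0,B]$, and that every plan meets the conditions of Lemma 1.

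Let $\Sigma$ be the weighted sum of the iterates before normalization. The total weight is at least $n/2$, so $\mathbb E[F(\hat{\mathbf x})]\le2\mathbb E\|\Sigma\|_A^2/n^2$.

By Eq. (6), $V_B\le C+h(0)e^{-\Gamma}\le C+1$. Applying Eq. (6) piece by piece shows that $V=O(1)$ at both ends of every later affine piece, with one exception. At the start of the second epoch of Plans IV and V, we only have $V=O(H'/H)$. That epoch has $\sum\eta_t\ge200\Gamma$, so $V=O(1)$ again at its end. In particular, $\mathbb E\|\mathbf x_{2n}\|^2=O(1/H')$ in these two plans.

For Plan I, apply Eq. (7) on $(B,n]$ and use $\sum_{B<t\le n}\mathbf b_{i_t}=-\sum_{t\le B}\mathbf b_{i_t}$. This gives
$$\mathbb E\|\Sigma\|_A^2=O(h+B+\kappa\Gamma n/h)=O(\Gamma\sqrt{\kappa n}),$$
which is the claim for $\gamma=1/2$.

For the other plans, call a term *minor* if its expected squared $A$-norm is $O(\kappa\Gamma^2/s)$. Apply Eq. (7) on each affine piece after time $B$, and multiply by the weight of the piece. Each piece has $\sum\eta_t=O(\Gamma/s)$, so the terms $\mathbf z$ are minor. On the exceptional piece, the squared weight $(H/H')^2$ absorbs the larger value of $V_{t_0}$. The first and last boundary terms are also minor, and so is $K_s\sum_{t\le B}\mathbf b_{i_t}$.

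The vectors $\mathbf b_{i_t}$ sum to zero over each epoch. In Plans IV and V, the two boundary terms at time $n$ are $-HK_s\mathbf x_n$ and $\frac H{H'}H'K_s\mathbf x_n$, so they cancel. What remains of $\Sigma$ is listed below, with the bound that follows from Eq. (5).

| Plan | $\Sigma$, up to minor terms | Expected squared $A$-norm |
|---|---|---|
| II | $(K_{-s}-K_s)\big(h(n')\mathbf x_{n'}+\sum_{n'<t\le n}\mathbf b_{i_t}\big)$ | $O(s^2n)$ |
| III | $H(K_{-s}-K_s)\mathbf x_n$ | $O(s^2H)=O(s^3n)$ |
| IV | $\omega H(K_{-s}-K_s)\mathbf x_{2n}$ | $O(s^2H^2/H')=O(\Gamma s^4n)$ |
| V | $-\omega HK_s\mathbf x_{2n}$ | $O(H^2/H')=O(\Gamma s^2n)$ |

With the stated values of $s$, we obtain $\mathbb E\|\Sigma\|_A^2=O(\Gamma^2n(\kappa/n)^\gamma)$ for $\gamma=2/3,\ 3/4,\ 4/5,\ 2/3$, respectively. ∎

**Proof of Thm. 3.** Both epochs apply the same affine map, so $\mathbf x_{2n}-\mathbf x_n=\Phi(\mathbf x_n-\mathbf x_0)$, where $\Phi$ is the product over one epoch. We always have $\|\mathbf x_n-\mathbf x_0\|=O(n)$, so Lemma 1(c) gives $\mathbb E\|\mathbf x_{2n}-\mathbf x_n\|^2/\eta^2=O(1)$. By Eq. (6), $V_n=O(1)$. Eq. (7) on the second epoch now gives $\mathbb E\|n\hat{\mathbf x}\|_A^2=O(\kappa\Gamma^2)$. ∎

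## Appendix B. Technical Lemmas

### B.1 Proof of Proposition 1

Since $n\ge m\ge\epsilon^{-2}$, we may assume that $n$ is large. Put $W_t=\sum_{t'<t}w_{t'}$ and $\bar E_j=E_j\cup\{(j-1)n\}$. By Eqs. (2) and (3) and Cauchy–Schwarz, for $t,t'\in\bar E_j$,
$$p_{t'}-p_t=\frac{t'-t}n\,a\bar u_j-(W_{t'}-W_t)+O\Big(\epsilon\sqrt{|t'-t|/n}\Big).\tag{8}$$
The weights may be arbitrarily large, but they enter Eq. (8) only through a term that does not depend on $a$. We remove such terms with the divided difference
$$\Lambda\phi=\sum_{a\in\mathcal A}\frac{\phi(a)}{\prod_{a'\in\mathcal A\setminus\{a\}}(a-a')}.$$
It vanishes on polynomials of degree at most $k+1$, and $|\Lambda(1/a)|=\prod_{a\in\mathcal A}a^{-1}\ge2^{-k-3}$.

In each epoch, use Eq. (3) to choose a time $t_1$ in the first third and a time $t_2$ in the last third with $\|e_{t_1}\|,\|e_{t_2}\|\le2\epsilon$. Call the epoch *slow* if $\min\{\theta_{t_1},\theta_{t_2}\}\le1$, and *fast* otherwise.

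**Step 1: Removing the slow epochs.** If epoch $j$ is slow, take $t\in\{t_1,t_2\}$ with $\theta_t\le1$, and set
$$\phi_j(a)=1-\frac{t-(j-1)n}n\theta_ta,\qquad\psi_j(a)=1+\frac{jn-t}n\theta_ta.$$
Substituting $\bar u_j=\theta_tp_t+O(\epsilon)$ into Eq. (8) gives
$$p_{jn}=\psi_jp_t-(W_{jn}-W_t)+O(\epsilon),\qquad p_{(j-1)n}=\phi_jp_t+(W_t-W_{(j-1)n})+O(\epsilon).$$
Therefore
$$\phi_jp_{jn}-\psi_jp_{(j-1)n}=-\phi_j\,(W_{jn}-W_t)-\psi_j\,(W_t-W_{(j-1)n})+O(\epsilon).$$

For fast epochs, set $\phi_j=\psi_j=1$. For $0\le j\le k$, define $Q_j=\prod_{i\le j}\phi_i\prod_{i>j}\psi_i$. This polynomial has degree at most $k$, equals $1$ at $0$, and is bounded by $3^k$ on $\mathcal A$. The last display for slow epochs, and Eq. (2) for fast epochs, give
$$Q_jp_{jn}-Q_{j-1}p_{(j-1)n}=\pi_j+\begin{cases}O(\epsilon)&j\text{ slow},\\ aQ_j\bar u_j&j\text{ fast},\end{cases}\tag{9}$$
where $\pi_j$ is a polynomial of degree at most $k$ with $\pi_j(0)=-(W_{jn}-W_{(j-1)n})$.

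Define $R_j=\Lambda(Q_jp_{jn})$ and $S_j=\Lambda(aQ_jp_{jn})$. For fast $j$, define also
$$\alpha_j=\Lambda(Q_j\bar u_j),\qquad\beta_j=\Lambda(aQ_j\bar u_j),\qquad\chi_j=\Lambda(a^2Q_j\bar u_j).$$
Since $\|p_0\|\le\epsilon$ and $p_T$ is constant, we have $R_0,S_0=O(\epsilon)$ and $R_k=S_k=0$. By Eq. (9),
$$(R_j-R_{j-1},\,S_j-S_{j-1})=\begin{cases}O(\epsilon)&j\text{ slow},\\(\beta_j,\chi_j)&j\text{ fast}.\end{cases}\tag{10}$$

Summing Eq. (9) over all epochs gives $\sum_{j\text{ fast}}aQ_j\bar u_j=\Pi+O(\epsilon)$, where $\Pi=w_TQ_k-\sum_j\pi_j$. The weights sum to $1$, so $\Pi(0)=1$. Dividing by $a$ and applying $\Lambda$, we get
$$\sum_{j\text{ fast}}\alpha_j=\Lambda(1/a)+O(\epsilon).$$
Hence a fast epoch exists, and $M:=\max_{j\text{ fast}}|\alpha_j|\ge c$. Let $j^*$ attain this maximum. It will be the epoch in the proposition.

**Step 2: Inside a fast epoch.** Fix a fast epoch $j$, and put
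$$\rho_j=\frac{n}{t_2-t_1}\Big(\frac1{\theta_{t_2}}-\frac1{\theta_{t_1}}\Big)\in[-3,3].$$
For $i=1,2$ we have $p_{t_i}=\bar u_j/\theta_{t_i}+O(\epsilon)$. Eq. (8) between $t_1$ and $t_2$ therefore gives
$$(a-\rho_j)\bar u_j=\omega_j+O(\epsilon)\tag{11}$$
for a scalar $\omega_j$. Multiplying by $Q_j$ or by $aQ_j$ and applying $\Lambda$, we obtain
$$\beta_j=\rho_j\alpha_j+O(\epsilon),\qquad\chi_j=\rho_j\beta_j+O(\epsilon).\tag{12}$$

For $t\in\bar E_j$, put $r_t=\Lambda(Q_jp_t)$ and $s_t=\Lambda(aQ_jp_t)$. Since $Q_j=Q_{j-1}$, the pair $(r_t,s_t)$ equals $(R_{j-1},S_{j-1})$ and $(R_j,S_j)$ at the two endpoints. By Eq. (8),
$$(r_{t'}-r_t,\,s_{t'}-s_t)=\frac{t'-t}n(\beta_j,\chi_j)+O\Big(\epsilon\sqrt{|t'-t|/n}\Big).\tag{13}$$
By the definition of $e_t$,
$$\theta_t\,(r_t,s_t)=(\alpha_j,\beta_j)+O(\|e_t\|)\qquad\text{for }t\in E_j.\tag{14}$$
Combining Eq. (14) at $t_1$ with Eqs. (12) and (13) gives $(r_t,s_t)=h_t(\alpha_j,\beta_j)+O(\epsilon)$, where $h_t=1/\theta_{t_1}+\rho_j(t-t_1)/n\in[-4,4]$. In particular,
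$$r_t=O(|\alpha_j|+\epsilon),\qquad s_t=\rho_jr_t+O(\epsilon).\tag{15}$$

Let $\sigma_j\in\{\pm1\}$ satisfy $\sigma_j\alpha_j=|\alpha_j|$. We claim that
$$\sigma_jr_t\ge-O(M\epsilon)\qquad\text{for all }t\in\bar E_j.\tag{16}$$
Call $t\in E_j$ *regular* if $|\theta_tr_t-\alpha_j|<|\alpha_j|/2$. At a regular time $\sigma_jr_t>0$, because $\theta_t\ge0$. By Eqs. (3) and (14), at most $Cn\epsilon^2/\alpha_j^2$ times are not regular.

If $\alpha_j^2\le C\epsilon^2$, the claim follows from Eq. (15). Otherwise, every $t\in\bar E_j$ lies within distance $1+Cn\epsilon^2/\alpha_j^2$ of a regular time $t'$. Eqs. (12) and (13) then give
$$|r_t-r_{t'}|=O\big(|\alpha_j|/n+\epsilon^2/|\alpha_j|+\epsilon\big)=O(M\epsilon),$$
which proves the claim.

**Step 3: The slopes are small.** We show that
$$\sum_{j\text{ fast}}\sigma_j\beta_j=O(M\epsilon),\qquad\sum_{j\text{ fast}}\sigma_j\chi_j=O(M\epsilon).\tag{17}$$
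Write each term as a difference using Eq. (10). The values of $R$ and $S$ at the start of the first fast epoch, and at the end of the last one, are $O(\epsilon)$. If $j<j'$ are consecutive among the fast epochs, then $(R_{j'-1},S_{j'-1})=(R_j,S_j)+O(\epsilon)$. When $\sigma_j=\sigma_{j'}$, the corresponding terms cancel up to $O(\epsilon)$. When $\sigma_j\ne\sigma_{j'}$, Eq. (16) in both epochs gives $R_j=O(M\epsilon)$, and Eq. (15) then gives $S_j=O(M\epsilon)$. This proves Eq. (17).

By Eq. (12), $\sigma_j\chi_j=\rho_j^2|\alpha_j|+O(\epsilon)$. The main terms are all non-negative, so
$$\rho_j^2|\alpha_j|=O(M\epsilon)\qquad\text{for every fast }j.\tag{18}$$
In particular, $\rho_{j^*}=O(\sqrt\epsilon)$. By Eq. (11), $\bar u_{j^*}(a)=\omega_{j^*}/(a-\rho_{j^*})+O(\epsilon)$. Since $\|\bar u_{j^*}\|\ge cM$, the scalar $|\omega_{j^*}|$ is bounded below by a positive constant. Item 2 follows for small $\epsilon$.

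**Step 4: The steps are large.** Put $R=\max_j|R_j|$. In epoch $j^*$, Eq. (13) gives $|r_t|\le R+O(\epsilon)$. All but $O(n\epsilon^2)$ times of this epoch are regular, and at these times
$$1/\theta_t\le2|r_t|/M=O(R/M+\epsilon).\tag{19}$$
We now prove item 1 in each case.

*Arbitrary steps, any $k$.* Eqs. (12) and (18) give $\beta_j=O(M\sqrt\epsilon)$ for every fast $j$. By Eq. (10), $R=O(M\sqrt\epsilon)$. Eq. (19) allows $\tau=C\epsilon^{1/2}$, as required for $\gamma=4/5$.

*Arbitrary steps, $k=1$.* Here $R=|R_0|=O(\epsilon)$. This allows $\tau=C\epsilon$, as required for $\gamma=2/3$.

*Non-increasing steps, any $k$.* Every $\rho_j$ is non-negative, and $\sigma_j\beta_j=\rho_j|\alpha_j|+O(\epsilon)$. The first sum in Eq. (17) therefore gives $\beta_j=O(M\epsilon)$ for every fast $j$. Thus $R=O(M\epsilon)$, which again allows $\tau=C\epsilon$.

The remaining cases use the following consequence of Eq. (3), obtained by averaging over the $\lceil n\nu\rceil$ times nearest to an endpoint.

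> (∗) For $\nu\in[1/n,1]$ and either endpoint of $\bar E_j$, some $t\in E_j$ within distance $2n\nu$ of that endpoint has $\|e_t\|\le\epsilon/\sqrt\nu$.

*Arbitrary steps, $k=2$.* For $\gamma=3/4$ we need $R_1=O(M\epsilon^{2/3})$. We may therefore assume that $|R_1|\ge C_1M\epsilon$ for a large constant $C_1$. By Eq. (10), both epochs are then fast, with $\beta_1=R_1+O(\epsilon)$ and $\beta_2=-R_1$. By Eq. (12), $|\alpha_j|\ge|R_1|/4$. By Eq. (16), both $\alpha_j$ have the sign of $R_1$. Put $\nu_j=|R_1|/|\alpha_j|\in[1/n,4]$. Then
$$\nu_1/2\le\beta_1/\alpha_1\le2\nu_1,\qquad\beta_2/\alpha_2=-\nu_2.$$

On $\bar E_j$, consider $z_t=s_t-(\beta_j/\alpha_j)r_t$. Eq. (12) gives
$$\chi_j-\beta_j^2/\alpha_j=(\beta_j/\alpha_j)(\rho_j\alpha_j-\beta_j)+O(\epsilon)=O(\epsilon).$$
By Eq. (13), it follows that $|z_t-z_n|=O(\epsilon\sqrt{|t-n|/n})$. Eqs. (13) and (15) also give $r_t,s_t=O(|R_1|)$. Eliminating $\theta_t$ from Eq. (14) then yields
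$$\alpha_js_t-\beta_jr_t=O(|R_1|\,\|e_t\|),\qquad\text{that is,}\qquad z_t=O(\nu_j\|e_t\|).$$
Apply (∗) at the endpoint $n$, with $\nu=\min\{\nu_j,1\}$. We obtain
$$S_1-(\beta_j/\alpha_j)R_1=O(\epsilon\sqrt{\nu_j}),\qquad j=1,2.$$
Subtracting the two relations gives $|R_1|(\nu_1/2+\nu_2)=O(\epsilon(\sqrt{\nu_1}+\sqrt{\nu_2}))$. Hence $|R_1|\sqrt{\max_j\nu_j}=O(\epsilon)$. Since $\nu_j\ge|R_1|/M$, we conclude that $R_1=O(M^{1/3}\epsilon^{2/3})=O(M\epsilon^{2/3})$.

*Constant steps, any $k$.* For $\gamma=1/2$ we need $\nu:=1/\theta_t=O(\epsilon^2)$. Some epoch is fast, so all epochs are fast and $\nu<1$. If $\nu<1/n$, we are done. Otherwise, $\rho_j=0$ gives $\beta_j=O(\epsilon)$. Applying (∗) at both endpoints, together with Eqs. (13) and (14), shows that both $R_{j-1}$ and $R_j$ equal $\nu\alpha_j+O(\epsilon\sqrt\nu)$. Starting from $R_k=0$ and moving backwards, we get $\nu M=O(\epsilon\sqrt\nu)$. Thus $\nu=O(\epsilon^2)$.

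*Non-increasing steps, $k=1$.* Here $r_n=0$ and $\beta_1=O(\epsilon)$. Apply (∗) at the endpoint $n$ with $\nu=C_2\epsilon^2$. If $C_2$ is large, Eq. (14) shows that the resulting time $t$ is regular. Eq. (13) gives $r_t=O(\epsilon^2)$, so $1/\theta_t=O(\epsilon^2)$. By monotonicity, the same bound holds at all earlier times. At most $2n\nu\le n/60$ times remain. ∎

### B.2 Proof of Proposition 2

Number the times of the given epoch $1,\dots,n$, and drop the subscript $j$.

**Step 1: $U_t$ is nearly constant, also when $\xi_t\neq0$.** Let $\mathcal F_t$ be generated by all $\xi_{t'}$ with $t'>t$, including those of later epochs. Then $U_t$ is $\mathcal F_t$-measurable. Given $\mathcal F_t$, the variables $\xi_1,\dots,\xi_t$ are exchangeable, and at most $m\le n/2$ of them are non-zero. Hence for $t\in I:=[3n/4,7n/8]\cap\mathbb Z$,
$$\Pr(\xi_t=0\mid\mathcal F_t)\ge1/3,\qquad\mathbb E[\xi_t\mid\mathcal F_t]\le4/3.\tag{20}$$

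Eq. (4) implies $\mathbb E\sum_{t,t'\in Z}(U_t-U_{t'})^2\le2n^2\epsilon^2$. By averaging, some fixed time $t^*\in(7n/8,n]$ satisfies
$$\mathbb E\Big[\mathbf 1\{\xi_{t^*}=0\}\sum_{t\in I}\mathbf 1\{\xi_t=0\}(U_t-U_{t^*})^2\Big]\le16n\epsilon^2 .$$
From now on we condition on $\xi_{t^*}=0$, which has probability at least $1/2$, and write $\bar U=U_{t^*}$. This event and $\bar U$ are $\mathcal F_t$-measurable for $t\in I$, so Eq. (20) still applies. Its first part gives $\mathbb E\sum_{t\in I}(U_t-\bar U)^2\le96n\epsilon^2$. Its second part, Cauchy–Schwarz and Eq. (3) then give
$$\mathbb E\sum_{t\in I}\Delta_t=O(n\epsilon),\qquad\text{where }\Delta_t=(1+\xi_t)|U_t-\bar U|+2\|e_t\|.\tag{21}$$

**Step 2: Eliminating the weights.** By item 2, there is a random scalar $\mu$ with $\bar U=\mu\bar u(1)+(1-\mu)\bar u(2)$. Put
$$K=\mu\bar u(1)+2(1-\mu)\bar u(2),\qquad Y=|\mu|+|1-\mu|\ge1.$$
We have $2\bar U-K=\mu\bar u(1)$ and $K-\bar U=(1-\mu)\bar u(2)$. Item 2 therefore implies
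$$Y=O(|\bar U|+|K|).\tag{22}$$
Let $z_t=P_t-\mu p_t(1)-(1-\mu)p_t(2)$. When we compute its increments from Eq. (2), the weights cancel. We obtain
$$|\theta_tz_t|\le Y\Delta_t,\qquad\big|n(z_t-z_{t-1})-(\xi_t\bar U-K)\big|\le Y\Delta_t.\tag{23}$$

**Step 3: Two adjacent windows.** Put $\ell=\lceil n\tau\rceil\le n/100$ and $\bar N=m\ell/n$, so that $1\le\bar N\le2m\tau$. At least $n/10$ times $t$ have $t,t+2\ell\in I$. By item 1, at least $n/20$ of them also have $\theta_t,\theta_{t+\ell},\theta_{t+2\ell}\ge1/\tau$. Averaging over these and using Eq. (21), we can fix one such $t$ for which
$$\Delta:=\Delta_t+\Delta_{t+\ell}+\Delta_{t+2\ell}+\frac1\ell\sum_{t'=t+1}^{t+2\ell}\Delta_{t'}$$
has expectation $O(\epsilon)$.

For $i=1,2$, let $N_i$ count the non-zero $\xi_{t'}$ with $t+(i-1)\ell<t'\le t+i\ell$. Sum the second inequality of Eq. (23) over this window, bound $z$ at the endpoints by the first inequality, and divide by $\ell\ge n\tau$. This gives
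$$|\bar UN_i/\bar N-K|\le Y\Delta,\qquad i=1,2.\tag{24}$$

Next, pair each time in the first window with the time $\ell$ steps later. Given the unordered values of $\xi$ in every pair, $N_1-N_2$ is a sum of $X$ independent uniform signs, where $X$ counts the pairs with unequal values. Put $N_0=\ell m/(n-1)\in[\bar N,2\bar N]$. Then
$$\mathbb E(N_1-N_2)^2=\mathbb EX=2N_0\frac{n-1-m}{n-2}\ge N_0.$$
The variable $N_1+N_2\ge X$ is hypergeometric with mean $2N_0$, so
$$\mathbb E(N_1-N_2)^4\le3\mathbb EX^2\le3(4N_0^2+2N_0)\le18N_0^2.$$
By the Paley–Zygmund inequality, $|N_1-N_2|\ge\sqrt{\bar N}/2$ with probability at least $1/32$. By Markov's inequality, each of the bounds $N_1\le256\bar N$ and $\Delta\le C\epsilon$ fails with probability at most $1/128$, for a suitable $C$.

Some outcome therefore satisfies all three bounds. For this outcome, subtracting the two cases of Eq. (24) gives $\bar U=O(Y\epsilon\sqrt{\bar N})$. The case $i=1$ then gives $K=O(Y\epsilon\sqrt{\bar N})$. By Eq. (22), $1=O(\epsilon\sqrt{\bar N})$. Since $\bar N\le2m\tau$, the proposition follows. ∎

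### B.3 Proof of Lemma 1

We use the matrix Chernoff bound for sampling without replacement [Tropp, 2011, Thm. 2.2] in the following form. Suppose that $n$ positive semidefinite $d\times d$ matrices have norm at most $\kappa$ and average $I$. For $0<\zeta<1$, the average of a uniformly random subset of size $r$ differs from $I$ by more than $\zeta$ in norm with probability at most $2d\exp(-\zeta^2r/(3\kappa))$.

Put $N=\lfloor n/4\rfloor\ge n/5$, and fix a window of times $(t_0,t_0+2N]$, truncated at $T$. Condition only on the earlier indices *within the window*. Under either scheme, $i_t$ is then uniform on a set of indices that is itself a uniformly random subset, of a deterministic size at least $n/2$. Let $\bar A_t$ and $\bar{\mathbf b}_t$ be the averages over this set. We always have $\bar A_t\preceq2A$, and $\mathbb E\|\bar{\mathbf b}_t\|^2\le2/n$. Take $\zeta^2=132\kappa\Gamma/n\le1/4$. The Chernoff bound gives
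$$\Pr\big(\|A^{-1/2}(\bar A_t-A)A^{-1/2}\|>\zeta\big)\le(nd)^{-20}.\tag{25}$$
Outside this event, $\bar A_t\succeq A/2$.

**Part (c).** For a fixed unit vector $\mathbf v_{t_0}$, let $\mathbf v_t=(I-\eta_tA_{i_t})\mathbf v_{t-1}$. Then $\|\mathbf v_t\|^2\le\|\mathbf v_{t-1}\|^2-\eta_t\mathbf v_{t-1}^\top A_{i_t}\mathbf v_{t-1}$. By Eq. (25),
$$\mathbb E\|\mathbf v_t\|^2\le(1-\eta_t/2)\,\mathbb E\|\mathbf v_{t-1}\|^2+(\eta_t/2)(nd)^{-20}.$$
After $N$ steps, the expectation is at most $e^{-20\Gamma}+(nd)^{-20}=2(nd)^{-20}$. Summing over an orthonormal basis proves (c) for $N$ factors. Further factors have norm at most $1$.

**Localization.** Let $\mathbf y_t$ follow the SGD recursion in the window. It starts from $\mathbf y_{t_0}=0$ if $t_0>0$, and from $\mathbf x_0$ if $t_0=0$. Thus $\mathbf y_t$ depends only on indices in the window. Each step increases the norm of an iterate by at most $1/2$, so $\|\mathbf x_t\|,\|\mathbf y_t\|\le3n$.

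If $t_0=0$, then $\mathbf y_t=\mathbf x_t$. Otherwise, (c) gives $\mathbb E\|\mathbf x_t-\mathbf y_t\|^2=O(n^{-18})$ for $t\ge t_0+N$. Since $\|A\|,\|A_i\|\le n$ and $\eta_t\ge1/n$, replacing $\mathbf x$ by $\mathbf y$ at such times causes errors that are absorbed by the additive terms in (a) and (b).

**Part (a).** Take $t_0=\max\{0,t-1-N\}$. Since $\eta_t\le1/(2\kappa)$ and $A_i^2\preceq\kappa A_i$,
$$\|\mathbf y_t\|^2\le\|\mathbf y_{t-1}\|^2-\eta_t\mathbf y_{t-1}^\top A_{i_t}\mathbf y_{t-1}+2\eta_t\mathbf b_{i_t}^\top\mathbf y_{t-1}+2\eta_t^2.$$
Take conditional expectations, and use Eq. (25) together with $2\bar{\mathbf b}_t^\top\mathbf y\le\frac14\|\mathbf y\|_A^2+4\|\bar{\mathbf b}_t\|^2$. This gives
$$\mathbb E\|\mathbf y_t\|^2\le\mathbb E\|\mathbf y_{t-1}\|^2-\frac{\eta_t}4\mathbb E\|\mathbf y_{t-1}\|_A^2+\frac{8\eta_t}n+2\eta_t^2+O(n^{-17}).$$
The last three terms are $O(\eta_t^2)$, which proves (a).

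**Part (b).** Split $J$ into at most $15$ intervals of length at most $N$. It suffices to treat one such interval $(t_1,t_2]$. Take $t_0=\max\{0,t_1-N\}$, and write
$$(A_{i_t}-A)\mathbf y_{t-1}=(A_{i_t}-\bar A_t)\mathbf y_{t-1}+(\bar A_t-A)\mathbf y_{t-1}.$$
The first terms are martingale differences. Since $A_iA^{-1}A_i\preceq\kappa A_i$ and $\bar A_t\preceq2A$, their sum has expected squared $A^{-1}$-norm at most $2\kappa\sum_t\mathbb E\|\mathbf y_{t-1}\|_A^2$. For the sum of the second terms, Cauchy–Schwarz and Eq. (25) give the bound $N\zeta^2\sum_t\mathbb E\|\mathbf y_{t-1}\|_A^2+O(1)$. Since $N\zeta^2=O(\kappa\Gamma)$, part (b) follows. ∎
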